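# A Boltzmann Law for Swarm-Based Inertial Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inertial system of Wu, Luan and Wang contains a nonlinear "disturbing" term, intended to help an agent explore a nonconvex landscape. We ask which minimum this term selects, and with what probability. For coefficient schedules in which the weight $\delta$ of their convex rate estimate is constant, we show that the term acts as a deterministic thermostat with temperature $T=\delta/(\alpha^2d)$. On a torus of any dimension, a suitably launched agent searches until a landing time and then dissipates an energy. For every $C^2$ objective $F$, the landing point has density $\exp(-(I+o(1))/T)$, and we identify $I$ exactly as the action of a sweeping process. On a generic torus, with $\alpha$ close to $1$, the agent therefore ends near the global minimum value except with exponentially small probability. In dimension one, $I$ tends to the Boltzmann exponent $F-\min F$ as $\alpha\downarrow1$. For agents released from rest on the line, we compute the limiting capture probabilities at every temperature. They equal the Gibbs weights of the wells up to an exponentially small relative error. Only the initial position is random.

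## 1 Introduction

Global minimization asks for the lowest of many wells of an objective $F:\mathbb R^d\to\mathbb R$. A swarm-based method releases agents from random positions and lets each follow a dissipative dynamics. Its success depends on the probability law of the well in which an agent comes to rest. We study this law for the dynamics proposed by Wu, Luan and Wang [1]:

$$
\ddot x+\frac{\alpha}{t}\dot x-\frac{\alpha}{t}\langle\nabla F(x),\dot x\rangle\mathbf 1+\gamma(t)\nabla^2F(x)\dot x+\beta(t)\nabla F(x)=0,\qquad \mathbf 1=(1,\dots,1)^{\top}. \tag{1}
$$

The third term is their addition to the Hessian-damped system of Attouch et al. [2]. They call it a disturbing term and argue that it promotes exploration. Their analysis concerns convex $F$ and a bound of order $1/\delta(t)$ on $F-F^*$, where

$$
F^*=\min F,\qquad \delta(t)=t^2\big(\beta(t)-\dot\gamma(t)-\gamma(t)/t\big).
$$

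Their evidence for nonconvex $F$ is numerical. This leaves a basic question: *does the disturbing term make an agent prefer deep minima, and by how much?*

We answer it for schedules $\beta\propto t^{-2}$ and $\gamma\propto t^{-1}$, which make $\delta$ constant. The preference is governed by the temperature

$$
T=\frac{\delta}{\alpha^2d}.
$$

In Theorem 2.1 we show that the undamped system preserves a measure with position factor $e^{-F/T}$.

We then consider periodic objectives in any dimension, with a specific Hessian damping and launch velocity. Every agent has a landing point, after which its objective value can rise by at most $2T$. Theorems 3.2 and 3.3 give the density of this point and its exact exponent as $T\to0$. Theorem 3.5 deduces an explicit bound $Ce^{-c/T}$ on the probability of missing the global minimum value by a prescribed margin. Corollary 3.6 shows that the scale $1/T$ is optimal, and that in dimension one the exponent is Boltzmann's in the limit $\alpha\downarrow1$.

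Finally, on the line we dispense with periodicity, the launch and the Hessian term. Theorem 4.1 gives the capture law as $\alpha\downarrow1$, and Corollary 4.2 identifies it with the Gibbs law, prefactors included. In both settings the selection disappears if the disturbing term is deleted.

Three lines of earlier work bear on these results.

### 1.1 Swarm-based optimization

Swarm-based gradient descent [3] transfers mass to the best agent and discards light agents, and [1] uses the same rule. Global guarantees for swarms have been proved with stochastic forcing, through mean-field descriptions [4, 5]. For a single inertial agent driven by Brownian motion, logarithmic cooling leads to the global minimum [6]. In these works the Gibbs factor is created by noise or written into the interaction weights. Equation (1) has neither.

### 1.2 Dissipative inertial dynamical systems

For nonconvex objectives, the standard results on damped inertial systems concern convergence to critical points [7, 8]. We use the first-order treatment of Hessian damping introduced in [7].

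Several deterministic methods feed the objective value back into the motion. Examples are Griewank's generalized descent [9], which aims at a target level, subenergy tunneling [10], and energy conserving descent [11], which slows down near a guessed minimum value. Sun et al. [12] recently computed hitting times for a randomized energy conserving descent on one-dimensional double wells. The mechanism in Section 3 is related, since the agent slows down as $F$ approaches a level $c$. Here, however, $c$ is generated by (1) itself, starting from an arbitrary lower bound, and the agent comes to rest.

### 1.3 Thermostats and capture probabilities

Deterministic thermostats are designed to preserve a Gibbs measure, and sampling with them rests on an ergodic hypothesis [13, 14]. We need no such hypothesis. We compute probabilities from the contraction of phase volume along trajectories, an idea used by Jarzynski [15] and by Rotskoff and Vanden-Eijnden [16]. The limiting motion in Section 3 is a sweeping process in the sense of Moreau [17]. Its uniqueness follows from the usual argument for reflected motion [18].

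Capture probabilities for weakly damped oscillators go back to Arnold [19], among others; see [20, 21] for proofs. For ordinary friction they are proportional to the areas of separatrix loops. Theorem 4.1 belongs to this theory. Once the right energy is known, Neishtadt's general formula [21] gives the factor for each figure-eight separatrix. What is new there is the energy, the resulting weight, and the collapse of the product to a Gibbs law.

### 1.4 Outline of the paper

Section 2 puts (1) in autonomous form. Section 3 treats launched agents in any dimension, and Section 4 treats agents released from rest on the line. Section 5 discusses the scope of the results. Two short arguments are deferred to the appendices. No theorem of [1] is used.

## 2 The disturbing term as a thermostat

Let $\alpha\ge1$, $T>0$ and $\nu\ge0$. We consider (1) for $t\ge1$ and set

$$
\kappa=\alpha\sqrt d,\qquad \mathbf n=\frac{\mathbf 1}{\sqrt d},\qquad \eta=\frac{\alpha-1}{\kappa},\qquad \beta(t)=\frac{\kappa^2T}{t^2},\qquad \gamma(t)=\frac{\kappa\nu}{t}.
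$$

Then $\delta=\kappa^2T$. Primes denote derivatives in the time $s=\kappa\log t$. Since $t\dot x=\kappa x'$ and $t^2\ddot x=\kappa^2x''-\kappa x'$, equation (1) becomes

$$
x''+\eta x'-\langle\nabla F,x'\rangle\mathbf n+\nu\nabla^2F\,x'+T\nabla F=0. \tag{2}
$$

With $p=x'+\nu\nabla F(x)$, it is equivalent to

$$
x'=p-\nu\nabla F,\qquad p'=-\eta x'+\langle\nabla F,x'\rangle\mathbf n-T\nabla F. \tag{3}
$$

**Theorem 2.1.** *Let $F\in C^2(\mathbb R^d)$, let $X$ be the vector field of (3), and define*

$$
\rho(x,p)=\exp\Big(\frac{\langle\mathbf n,p+\eta x\rangle-F(x)}{T}\Big).
$$

*Then $\operatorname{div}(\rho X)=-(\eta d+\nu\Delta F)\rho$. In particular, for $\alpha=1$ and $\gamma=0$ the local flow preserves the measure $e^{-F(x)/T}dx\otimes e^{\langle\mathbf n,p\rangle/T}dp$.*

*Proof.* From (3), $\operatorname{div}X=-\nu\Delta F-\eta d+\langle\mathbf n,\nabla F\rangle$. Along solutions, $(p+\eta x-F\mathbf n)'=-T\nabla F$, so $(\log\rho)'=-\langle\mathbf n,\nabla F\rangle$. Adding the two identities gives the claim. ∎

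This measure is infinite, so it does not by itself say where agents end. The next two sections show that the same $T$ governs their capture.

## 3 Launched agents in any dimension

### 3.1 Landing and energy dissipation

Throughout this section $F\in C^2(\mathbb R^d)$ is nonconstant and periodic with respect to a full-rank lattice $\Lambda$. We write

$$
\mathbb T=\mathbb R^d/\Lambda,\qquad h=F-F^*,\qquad G=\max|\nabla F|,\qquad L=\max\|\nabla^2F\|.
$$

We take $\alpha>1$ and $\nu=T/\eta$, which means $\beta(t)=(\alpha-1)\gamma(t)/t$. Fix any lower bound $c_0<F^*$, put $D=F^*-c_0$, and assume $2T<D$. The agent is launched with

$$
x|_{t=1}=x_0,\qquad \dot x|_{t=1}=\alpha\big(F(x_0)-c_0\big)\mathbf 1-\gamma(1)\nabla F(x_0). \tag{4}
$$

Direct differentiation shows that the corresponding solution of (2) is given by

$$
x'=w\,\mathbf n-\nu\nabla F(x),\qquad c'=\eta w,\qquad w:=F(x)-c, \tag{5}
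$$

with $(x,c)=(x_0,c_0)$ at $s=0$. Thus the agent scans in the direction $\mathbf n$, at a speed equal to its height above a rising level $c$. Barriers speed it up. The height satisfies

$$
w'=\big(\langle\mathbf n,\nabla F\rangle-\eta\big)w-\nu|\nabla F|^2
=-\eta w+\frac{\eta w^2}{4T}-\nu\Big|\nabla F-\frac{w}{2\nu}\mathbf n\Big|^2. \tag{6}
$$

**Theorem 3.1.** *For every $x_0$ the solution of (5) is global, and the following statements hold.*

1. *There is exactly one time $\tau$ with $w(\tau)=2T$. We have $w>2T$ before it and $w<2T$ after it. The landing point $Y=x(\tau)$ satisfies*
$$
\tau\le\frac1\eta\Big(\log\frac{D}{2T}+\frac{h(Y)}{2T}\Big). \tag{7}
$$
2. *The energy $E=F(x)+|w|$ is nonincreasing on $[\tau,\infty)$. Hence $F(x(s))\le F(Y)+2T$ for all $s\ge\tau$.*
3. *$F(x(s))$ converges and $\nabla F(x(s))\to0$. If $F$ has finitely many critical points on $\mathbb T$, then $x(s)$ converges.*

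*Proof.* Since $c'=\eta(F-c)$, the level stays in $[c_0,\max F]$. So $w$, $x'$ and $w'$ are bounded, and the solution is global. By (6),

$$
w'=-\eta T-\nu|\nabla F-\eta\mathbf n|^2<0\qquad\text{whenever } w=2T. \tag{8}
$$

Initially $w\ge D>2T$. While $w\ge2T$ we have $c'\ge2\eta T$, which cannot last forever. Together with (8), this gives a unique $\tau$. On $[0,\tau]$ we have $w\ge\max\{2T,F^*-c\}$, so

$$
\tau\le\int_{c_0}^{F(Y)-2T}\frac{dc}{\eta\max\{2T,F^*-c\}},
$$

which is (7).

If $0\le w\le2T$, then (6) gives $w'\le-\eta w/2$, so $E'=(c+2w)'\le0$. If $w\le0$, then $E=c$ and $E'=\eta w\le0$. This proves the second statement.

By (6), $w'\le(\langle\mathbf n,\nabla F\rangle-\eta)w$, so once $w$ is nonpositive it stays so. Hence the bounded function $c$ is eventually monotone, and $\int_0^\infty|w|\,ds<\infty$. As $w'$ is bounded, $w\to0$, and $F=c+w$ converges. Integrating (6) gives $\int_0^\infty|\nabla F|^2ds<\infty$. Since $\nabla F(x(s))$ is Lipschitz in $s$, it tends to zero. The limit set in $\mathbb T$ is therefore a connected set of critical points. ∎

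### 3.2 The law of the landing point

From now on $x_0$ is uniformly distributed on $\mathbb T$. Densities refer to the uniform probability measure.

We follow a trajectory backward from its landing point $y$, using the parameter $\sigma=(c(\tau)-c(s))/\eta$. In the rest of this section a dot denotes $d/d\sigma$. Since $d\sigma=-w\,ds$, the curve $\xi_T(\sigma)=x(s)$ satisfies

$$
\dot\xi_T=-\mathbf n+\lambda_T\nabla F(\xi_T),\qquad \lambda_T=\frac{\nu}{w_T},\qquad w_T=F(\xi_T)-F(y)+\eta\sigma+2T, \tag{9}
$$

with $\xi_T(0)=y$, for $0\le\sigma\le\Sigma_T:=(h(y)+D-2T)/\eta$. The inequality $w_T\ge2T$ gives

$$
0<\lambda_T\le\frac1{2\eta},\qquad F(\xi_T(\sigma))\ge F(y)-\eta\sigma. \tag{10}
$$

We define the action

$$
I_T(y)=\eta\int_0^{\Sigma_T}|\lambda_T\nabla F(\xi_T)|^2\,d\sigma .
$$

**Theorem 3.2.** *The map $x_0\mapsto Y$ is a $C^1$ diffeomorphism of $\mathbb T$, so $I_T$ is defined on all of $\mathbb T$. The density of $Y$ is*

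$$
\pi_T(y)=\frac{1+|\eta^{-1}\nabla F(y)-\mathbf n|^2}{2}\,\exp\Big(-\frac{I_T(y)}{T}+R_T(y)\Big), \tag{11}
$$

*where $R_T(y)=\nu\int_0^\tau\Delta F(x(s))\,ds$ satisfies*

$$
|R_T(y)|\le\frac{dL}{\eta^2}\Big(T\log\frac D{2T}+\frac{h(y)}2\Big). \tag{12}
$$

*Proof.* The map is $C^1$ by (8) and the implicit function theorem. The point $Y$ determines the state $(Y,F(Y)-2T)$, and hence the trajectory. A trajectory meets $\{c=c_0\}$ only once, because $c'>0$ there. So the map is injective.

Let $X$ now be the vector field of (5), with flow $\Phi_s$. By (6), on $\{w>0\}$,

$$
\operatorname{div}X=\langle\mathbf n,\nabla F\rangle-\eta-\nu\Delta F=\frac{w'}{w}+\frac{\nu|\nabla F|^2}{w}-\nu\Delta F.
$$

The change of variable from $s$ to $\sigma$ gives $\int_0^\tau\nu|\nabla F|^2w^{-1}ds=I_T(Y)/T$. Therefore

$$
\exp\int_0^\tau\operatorname{div}X\,ds=\frac{2T}{w(0)}\,e^{I_T/T-R_T}. \tag{13}
$$

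Consider the flux form $\omega=\iota_X(dx\wedge dc)$. By Liouville's formula, $D\Phi_\tau$ multiplies $\omega$ by the factor (13). The differential of the transition map from $\{c=c_0\}$ to $\{w=2T\}$ differs from $D\Phi_\tau$ by multiples of $X$, on which $\omega$ vanishes. So it multiplies $\omega$ by the same factor.

On the first section, $|\omega|=\eta w(0)\,dx$. On the second, $|\omega|=|w'|\,dx$, because $dx\wedge dc=-dx\wedge dw$. Hence

$$
|w'(\tau)|\,\Big|\det\frac{\partial Y}{\partial x_0}\Big|=2\eta T\,e^{I_T/T-R_T}.
$$

The map is thus an injective local diffeomorphism. Its image is open and closed, so it is onto. Its inverse Jacobian is (11), since (8) gives $|w'(\tau)|=\eta T(1+|\eta^{-1}\nabla F(Y)-\mathbf n|^2)$. Finally, (12) follows from (7) and $|\Delta F|\le dL$. ∎

### 3.3 The exact exponent

Setting $T=0$ in (9) suggests the following problem. Given $y$, find a Lipschitz curve $\xi$ on $[0,\infty)$ with $\xi(0)=y$, and a bounded measurable $\lambda\ge0$, such that almost everywhere

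$$
\dot\xi=-\mathbf n+\lambda\nabla F(\xi),\qquad g:=F(\xi)-F(y)+\eta\sigma\ge0,\qquad \lambda g=0. \tag{14}
$$

The curve drifts in the direction $-\mathbf n$ and slides along the shrinking obstacle $\{F<F(y)-\eta\sigma\}$ whenever it meets it. For $\sigma>h(y)/\eta$ we have $g>0$, so $\lambda=0$.

**Theorem 3.3.** *For every $y$, problem (14) has a solution, and the curve $\xi$ is unique. The function*

$$
I(y)=\eta\int_0^\infty|\dot\xi+\mathbf n|^2\,d\sigma
$$

*is continuous and satisfies $0\le I\le F-F^*$. For fixed $\alpha>1$ and $c_0<F^*$,*

$$
\lim_{T\to0}\,-T\log\pi_T(y)=I(y)\qquad\text{uniformly on }\mathbb T .
$$

*Proof.* We first prove uniqueness. Taylor's formula gives

$$
\langle\nabla F(a),a-b\rangle\le F(a)-F(b)+\tfrac L2|a-b|^2.
$$

For two solutions we have $F(\xi_1)-F(\xi_2)=g_1-g_2$, and hence

$$
\tfrac12\tfrac{d}{d\sigma}|\xi_1-\xi_2|^2\le(\lambda_1-\lambda_2)(g_1-g_2)+\tfrac L2(\lambda_1+\lambda_2)|\xi_1-\xi_2|^2 .
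$$

The first term on the right equals $-\lambda_1g_2-\lambda_2g_1\le0$. Gronwall's lemma gives $\xi_1=\xi_2$.

Next, let $T_k\to0$ and $y_k\to y$. Write $\xi_k,\lambda_k,w_k,\nu_k,\Sigma_k$ for the corresponding quantities in (9). Fix $S$ with $h(y)<\eta S<h(y)+D$. For large $k$ we have $S<\Sigma_k$, and $w_k$ is bounded away from zero on $[S,\Sigma_k]$. That interval therefore contributes $O(T_k^2)$ to $I_{T_k}(y_k)$.

By (10), along a subsequence $\xi_k\to\xi$ uniformly on $[0,S]$ and $\lambda_k\to\lambda$ weakly-$*$ in $L^\infty$. Then $w_k\to g$ uniformly, and $\lambda_kw_k=\nu_k\to0$. So the limit solves (14) on $[0,S]$. It extends to $[0,\infty)$ with $\lambda=0$, which proves existence.

The action is quadratic in $\lambda_k$, but it can be rewritten linearly. By (9),

$$
\dot w_k=\eta-\langle\mathbf n,\nabla F(\xi_k)\rangle+\lambda_k|\nabla F(\xi_k)|^2 .
$$

Multiplying by $\lambda_k=\nu_k/w_k$ and integrating gives

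$$
\int_0^S|\lambda_k\nabla F(\xi_k)|^2d\sigma=\int_0^S\lambda_k\big(\langle\mathbf n,\nabla F(\xi_k)\rangle-\eta\big)d\sigma+\nu_k\log\frac{w_k(S)}{2T_k}.
$$

The right side converges to $\int_0^S\lambda(\langle\mathbf n,\nabla F(\xi)\rangle-\eta)\,d\sigma$. The Lipschitz function $g$ has $\dot g=0$ almost everywhere on $\{g=0\}$. Thus $\lambda\dot g=0$ almost everywhere, that is,

$$
|\lambda\nabla F(\xi)|^2=\lambda\big(\langle\mathbf n,\nabla F(\xi)\rangle-\eta\big). \tag{15}
$$

It follows that $I_{T_k}(y_k)\to I(y)$ along the subsequence. By uniqueness, this holds along the full sequence.

Since $T_k\to0$ and $y_k\to y$ were arbitrary and $\mathbb T$ is compact, $I$ is continuous and $I_T\to I$ uniformly. In (11), the prefactor lies between $1/2$ and $(1+G/\eta)^2$, and $R_T$ stays bounded by (12). This proves the limit.

Finally, (15) gives $|\lambda\nabla F|\le1$, and $\lambda$ vanishes for $\sigma>h(y)/\eta$. Hence $I(y)\le h(y)$. ∎

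### 3.4 Selection of the global minimum

We call $\mathbb T$ *irrational* if the line $\mathbb R\mathbf 1$ is dense in it. A periodic box with sides $a_1,\dots,a_d$ is irrational when $1/a_1,\dots,1/a_d$ are rationally independent. This holds for almost every box, and always when $d=1$. In this case, for each $r>0$ there is a length $\ell=\ell(r)>0$ such that every segment of length $\ell$ parallel to $\mathbf 1$ passes within distance $r$ of every point of $\mathbb T$.

**Lemma 3.4.** *The following bounds hold for $I_T$, and hence for $I$.*

1. *If $\mathbb T$ is irrational, then $I_T\ge\dfrac{r^2}{\ell^2}\,(h-2Lr^2-\eta\ell)$ for every $r>0$.*
2. *If $d=1$ and the period is $a$, then $I_T\ge h-2\eta a$.*

*Proof.* Let $x^*$ be a global minimizer. Within distance $2r$ of $x^*+\Lambda$ we have $h\le2Lr^2$. By (10), the curve $\xi_T$ stays outside this set for $\sigma<(h(y)-2Lr^2)/\eta$.

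Take a subinterval of this range of length $\ell$. The straight segment in direction $-\mathbf n$ with the same starting point comes within $r$ of $x^*+\Lambda$. So $\int|\dot\xi_T+\mathbf n|\ge r$ over the subinterval, and the Cauchy–Schwarz inequality gives $\int|\dot\xi_T+\mathbf n|^2\ge r^2/\ell$. There are at least $(h(y)-2Lr^2)/(\eta\ell)-1$ nonoverlapping such subintervals. This proves the first bound.

If $d=1$, then by (10) the curve meets no global minimizer for $\sigma<h(y)/\eta$. So it is displaced by at most $a$ over this range. Integrating $(\dot\xi_T+1)^2\ge1+2\dot\xi_T$ proves the second bound. ∎

**Theorem 3.5.** *Let $\mathbb T$ be irrational and $\zeta>0$. We define*

$$
r=\sqrt{\zeta/(8L)},\qquad \ell=\ell(r),\qquad q=r^2/\ell^2 .
$$

*Suppose that*

1. *$\eta\ell\le\zeta/4$;*
2. *$T\max\{2,\log(D/2T)\}\le\zeta/4$;*
3. *$T\le q\eta^2/(6dL)$.*

*Then, with probability at least $1-(1+G/\eta)^2e^{-q\zeta/(8T)}$,*

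$$
F(x(s))\le F^*+\zeta\qquad\text{for all } s\ge\frac{\zeta}{\eta T}.
$$

*If $F$ has finitely many critical points on $\mathbb T$ and no critical value in $(F^*,F^*+\zeta]$, then on this event $x(s)$ converges to a global minimizer.*

*Proof.* Suppose $h(y)>3\zeta/4$. Lemma 3.4 and condition 1 give

$$
I_T(y)\ge q\big(h(y)-\zeta/2\big)\ge qh(y)/3.
$$

By (12) and conditions 2 and 3,

$$
|R_T(y)|\le dLh(y)/\eta^2\le qh(y)/(6T).
$$

Hence (11) gives $\pi_T(y)\le(1+G/\eta)^2e^{-q\zeta/(8T)}$. The same number bounds the probability that $h(Y)>3\zeta/4$.

On the complementary event, (7) and condition 2 give $\tau\le\zeta/(\eta T)$ and $F(Y)+2T\le F^*+\zeta$. Theorem 3.1 completes the proof. ∎

**Corollary 3.6.** *Let $m$ be a local minimizer that is an isolated critical point. Let $p_T(m)$ be the probability that $x(s)\to m$ in $\mathbb T$. Every limit point of $-T\log p_T(m)$ as $T\to0$ lies between*

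$$
\min\{I(y):F(y)\ge F(m)\}\qquad\text{and}\qquad I(m).
$$

*In particular, $p_T(m)\ge\exp(-(F(m)-F^*+o(1))/T)$ in every dimension. If $d=1$ and the period is $a$, every limit point lies in*

$$
\big[\,F(m)-F^*-2\eta a,\ \ F(m)-F^*\,\big].
$$

*Proof.* Convergence to $m$ forces $F(Y)\ge F(m)-2T$. Theorem 3.3 and the continuity of $I$ then give the lower bound on the exponent.

For the upper bound, choose a closed ball $B$ around $m$ that contains no other critical point and has $F>F(m)$ on $\partial B$. If $B'$ is a sufficiently small concentric ball and $T$ is small, then $F+2T<\min_{\partial B}F$ on $B'$. By Theorem 3.1, an agent landing in $B'$ stays in $B$ and converges to $m$. Thus $p_T(m)\ge\int_{B'}\pi_T$, and Theorem 3.3 applies.

The last two statements follow from $I\le h$ and Lemma 3.4. ∎

**Remark 3.1.** For $d\ge2$ the exponent depends on the geometry of $F$, even as $\alpha\downarrow1$. If $F$ depends only on $x_1$, then (15) gives $|\lambda\nabla F|\le d^{-1/2}$, so $I\le(F-F^*)/d$. The action in Theorem 3.3 therefore cannot be replaced by $F-F^*$ in general.

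**Remark 3.2.** Suppose the disturbing term is deleted from (1), with the same coefficients and the same launch (4). Then $\liminf_{T\to0}p_T(m)>0$ for every $m$ as in Corollary 3.6, however high it lies. The proof is in Appendix A.

**Remark 3.3.** For $N$ agents, a union bound makes Theorem 3.5 hold for all of them at once, with $N$ times the failure probability. It then holds for the survivor of any communication rule that only discards agents.

## 4 Agents released from rest

### 4.1 An energy with a speed limit

Let $d=1$ and $\gamma=0$. Assume that $F\in C^\infty(\mathbb R)$ is coercive and has finitely many critical points, all nondegenerate. Equation (2) reads

$$
x'=v,\qquad v'=(v-T)F_x(x)-\eta v. \tag{16}
$$

On the half-plane $\Pi=\{v<T\}$ we define

$$
H=F(x)+K(v),\qquad K(v)=-v-T\log(1-v/T).
$$

Since $K_v=v/(T-v)$, we obtain the dissipation law

$$
H'=-\frac{\eta v^2}{T-v}.
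$$

So in one dimension the disturbing term amounts to a change of kinetic energy, from $v^2/(2T)$ to a function that blows up at the speed $T$. The sublevel sets of $H$ are compact in $\Pi$. For $\eta>0$, LaSalle's principle shows that every solution starting in $\Pi$ converges to an equilibrium.

For $a\ge0$, let $z_-(a)\le1\le z_+(a)$ be the roots of $z-1-\log z=a$, and put

$$
\Psi(a)=\frac1{z_-(a)}-\frac1{z_+(a)}.
$$

Let $d\Theta=T(T-v)^{-2}dx\,dv$. Each component $\Omega$ of $\{H<b\}$ has the form $\{x\in J,\ v_-(x)<v<v_+(x)\}$, where $J$ is a component of $\{F<b\}$. With $z=1-v/T$ we have $K=T(z-1-\log z)$, and therefore

$$
\Theta(\Omega)=\int_J\Big[\frac{v}{T-v}\Big]_{v_-}^{v_+}dx=\int_J\Psi\Big(\frac{b-F}{T}\Big)dx. \tag{17}
$$

### 4.2 The capture law

For all but finitely many $x_0$, the number $F(x_0)$ is not a critical value. For such $x_0$, let $J(x_0)$ be the component of $\{F<F(x_0)\}$ that has $x_0$ as an endpoint.

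Let $m\in J(x_0)$ be a local minimizer. Let $b_1<\dots<b_k$ be the levels $b\in(F(m),F(x_0))$ at which the component of $\{F<b\}$ containing $m$ has a local maximizer as an endpoint. Denote by $J_i$ and $\widehat J_i$ the components containing $m$ of $\{F<b_i\}$ and $\{F\le b_i\}$, respectively. We define

$$
P_T(m\mid x_0)=\prod_{i=1}^k\frac{\int_{J_i}\Psi\big((b_i-F)/T\big)\,dx}{\int_{\widehat J_i}\Psi\big((b_i-F)/T\big)\,dx}. \tag{18}
$$

An empty product equals $1$. For $m\notin J(x_0)$ we set $P_T(m\mid x_0)=0$.

**Theorem 4.1.** *Fix $T>0$. Release the agent from rest at a random point with probability density $f$. For every local minimizer $m$,*

$$
\lim_{\alpha\downarrow1}\mathbb P\big(x(s)\to m\big)=\int f(x_0)\,P_T(m\mid x_0)\,dx_0 .
$$

*Proof.* Let $X_\eta$ be the vector field of (16), and let $u_\eta$ be the indicator of the basin of $(m,0)$ in $\Pi$. Since $u_\eta$ is constant along trajectories, $\int u_\eta\operatorname{div}(\psi X_\eta)=0$ for all $\psi\in C_c^1(\Pi)$. The field $X_0/(T-v)$ is divergence free. Taking $\psi=\varphi/(T-v)$ therefore gives

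$$
\int u_\eta\,\frac{X_0\cdot\nabla\varphi}{T-v}\,dx\,dv=\eta\int u_\eta\,\partial_v\Big(\frac{v\varphi}{T-v}\Big)dx\,dv,\qquad\varphi\in C_c^1(\Pi). \tag{19}
$$

Let $u$ be a weak-$*$ limit of $u_\eta$ along a sequence $\eta\to0$. By (19), $u$ is invariant under the flow of $X_0$.

Up to a null set, $\Pi$ is a finite union of maximal annuli filled by closed orbits of $X_0$. Fix one annulus. Its orbits bound an increasing family of components $\Omega_b$ of $\{H<b\}$, for $b\in(b_-,b_+)$. By invariance, $u$ is almost everywhere a function $u(b)$ of the level on this annulus.

For $\chi\in C_c^\infty(b_-,b_+)$, take $\varphi=\int\chi(b)\mathbb 1_{\Omega_b}\,db$. This function is smooth and satisfies $X_0\cdot\nabla\varphi=0$. The integral on the right of (19) thus vanishes for every $\eta>0$, and so it vanishes with $u$ in place of $u_\eta$. We have $\partial_v\varphi=-\chi(H)K_v$ on the annulus and $\partial_v\varphi=0$ elsewhere. Changing variables from $v$ to $b=H$ on each of the two branches, and using (17), we obtain

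$$
\int\chi(b)\Big(\int_{\Omega_b}u\,d\Theta-u(b)\,\Theta(\Omega_b)\Big)db=0 .
$$

Put $U(b)=\int_{\Omega_b}u\,d\Theta$ and $\theta(b)=\Theta(\Omega_b)$. These functions are locally absolutely continuous, with $dU=u\,d\theta$. We have just shown that $U=u\theta$ almost everywhere. Hence $U/\theta$ is constant. In other words, $u$ is constant on the annulus and equals its own $\Theta$-average over each $\Omega_b$.

On an innermost annulus, LaSalle's principle gives $u_\eta=1$ if the annulus surrounds $(m,0)$, and $u_\eta=0$ otherwise. On any other annulus, let $b\downarrow b_-$. Up to a null set, $\Omega_b$ decreases to the union of the components of $\{H<b_-\}$ that it contains. So the value of $u$ is the $\Theta$-weighted average of the values on the outermost annuli of those components.

By induction outward and (17), $u=P_T(m\mid x_0)$ on the annulus containing $(x_0,0)$. The limit is thus unique, and $u_\eta\to u$ weakly-$*$ as $\eta\to0$.

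It remains to pass to initial data on the line $v=0$. By linearity and approximation in $L^1$, we may assume that $f$ is continuous and supported in a short interval on which $F$ takes no critical value. The line is transversal to $X_\eta$ there. For a small fixed $s_0$, push the measure $f(x_0)\,dx_0\,ds/s_0$, with $0<s<s_0$, forward by the flow of $X_\eta$ from $(x_0,0)$. The resulting densities $f_\eta$ converge to $f_0$ in $L^1(\Pi)$, because the flow-box maps converge in $C^1$. Therefore

$$
\int f(x_0)u_\eta(x_0,0)\,dx_0=\int u_\eta f_\eta\longrightarrow\int uf_0=\int f(x_0)P_T(m\mid x_0)\,dx_0 .
$$

This proves the theorem. ∎

**Corollary 4.2.** *Let $m\in J(x_0)$ and $k\ge1$. As $T\to0$,*

$$
P_T(m\mid x_0)=\frac{\int_{J_1}e^{-F/T}dx}{\int_{J(x_0)}e^{-F/T}dx}\,\Big(1+O\big(T^{-1/2}e^{-(b_1-F(m))/T}\big)\Big).
$$

*In particular, the local minimizers in $J(x_0)$ are selected with probabilities asymptotically proportional to $F_{xx}(m)^{-1/2}e^{-F(m)/T}$.*

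The proof is in Appendix B.

**Remark 4.1.** Without the disturbing term, the same proof applies with $K=v^2/(2T)$ and with area in place of $\Theta$. Then $\Psi(a)$ is replaced by a multiple of $\sqrt a$, and $T$ cancels from (18). This is the classical area rule. Under it, a wide shallow well can be more likely than a narrow deep one, whatever the value of $T$.

## 5 Conclusion

For constant $\delta$, the disturbing term in (1) makes agents prefer deep minima, at the temperature $T=\delta/(\alpha^2d)$. We found the exact exponent of the landing law in every dimension, and the limiting capture law for agents released from rest on the line. The weight $\delta$ thus plays two opposite roles. The convex estimate of [1] asks for it to grow, while the selection proved here asks for it to be small.

The results have definite limits. They concern continuous time, and schedules different from those in the experiments of [1]. The search in Section 3 is a scan, and $\ell(r)$ grows at least like $r^{1-d}$, so it does not avoid the curse of dimensionality. Theorem 4.1 takes $\alpha\downarrow1$ at fixed $T$ and gives no rate.

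Three problems remain open. The first is the capture law from rest for $d\ge2$, where Theorem 2.1 holds but we know no analogue of $H$. The second is the limit of $I$ as $\alpha\downarrow1$ for $d\ge2$. The third is to construct a discretization that retains the density formula (11).

## Appendix A. Proof of Remark 3.2

Without the disturbing term, and with $T=\eta\nu$, system (3) becomes

$$
x'=p-\nu\nabla F,\qquad p'=-\eta p,\qquad p(0)=(F(x_0)-c_0)\mathbf n.
$$

The function $F+G|p|/\eta$ has derivative at most $-\nu|\nabla F|^2$. So it is nonincreasing, and $\nabla F(x(s))\to0$ as in Theorem 3.1.

At time $s=\nu^{-1/2}$ we have, uniformly in $x_0$ as $T\to0$,

$$
p=o(1),\qquad x=Q(x_0)+o(1),\qquad Q(x_0):=x_0+\eta^{-1}\big(F(x_0)-c_0\big)\mathbf n .
$$

The map $Q$ is homotopic to the identity of $\mathbb T$, so it is onto. Take $B$ and a small open ball $B'$ as in the proof of Corollary 3.6. Then $Q^{-1}(B')$ is a nonempty open set independent of $T$. For small $T$, every agent starting in it stays in $B$ after time $\nu^{-1/2}$ and converges to $m$. ∎

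## Appendix B. Proof of Corollary 4.2

The equation for $z_-$ gives $e^{1+a}=e^{z_-}/z_-$. Hence

$$
e^{1+a}-\Psi(a)=\frac{e^{z_-}-1}{z_-}+\frac1{z_+}\in(0,e].
$$

Write $Z(J)=\int_Je^{-F/T}dx$. For $J=J_i$ and $J=\widehat J_i$ it follows that

$$
\int_J\Psi\Big(\frac{b_i-F}{T}\Big)dx=e^{1+b_i/T}\big(Z(J)+O(e^{-b_i/T})\big).
$$

Put $J_{k+1}=J(x_0)$. No well joins the component of $m$ strictly between consecutive levels, so $F\ge b_i$ on $J_{i+1}\setminus\widehat J_i$. Thus $Z(\widehat J_i)=Z(J_{i+1})+O(e^{-b_i/T})$.

All these intervals contain $J_1$, and $Z(J_1)\ge C^{-1}T^{1/2}e^{-F(m)/T}$ for small $T$. The $i$-th factor of (18) is therefore

$$
\frac{Z(J_i)}{Z(J_{i+1})}\Big(1+O\big(T^{-1/2}e^{-(b_1-F(m))/T}\big)\Big),
$$

and the product telescopes. The last statement follows from Laplace's formula $Z(J_1)\sim\sqrt{2\pi T/F_{xx}(m)}\;e^{-F(m)/T}$. ∎
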